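\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\rmK}{\mathrm{K}}
\newcommand{\rmI}{\mathrm{I}}
\newcommand{\rmR}{\mathrm{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Lip}{Lip}

\title{\LARGE \bf
Short-Horizon Existence in a Rumor Propagation\\ Graphon Game via a Single Fixed Point
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the existence theorem of Liu and Dayan{\i}kl{\i} for the forward-backward system of their rumor propagation graphon game. As in their work, controls lie in an interval $[0,\bar A]$ and the principal's policy is fixed, nonnegative and Lipschitz. The original argument nests a Banach fixed point inside a Schauder fixed point. We apply Schauder's theorem once, to the best response map itself. The proof needs only $T\bar\beta\bar\phi\bar A<1$, where $T$ is the horizon and $\bar\beta$, $\bar\phi$ bound the meeting intensities and the reward. This is weaker than the original short-time condition, and it also suffices with two principals. We write the control constraint explicitly in the feedback and show by an example that it cannot be dropped.
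\end{abstract}

\section{Introduction}
How far a rumor travels depends on who is connected to whom and on how much each person chooses to communicate. A regulator who wants to steer this process has to predict how the population will react to her policy. The first mathematical question is therefore whether the population has an equilibrium under a given policy.

Graphon games describe large populations with heterogeneous connections~\cite{parise,static}, and their finite state theory was developed by Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere~\cite{aurell}. Liu and Dayan{\i}kl{\i} used this framework for rumors in~\cite{skir} and added principals in~\cite{source}. Their main result, \cite[Theorem 2]{source}, gives a bounded solution of the forward-backward ordinary differential equation (FBODE) system of the agents, for bounded controls and a nonnegative Lipschitz policy, when
\begin{equation}
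\label{eq:old}
T\bar\beta\Big[\tfrac12\big((\bar A-1)^2\vee 1\big)+\bar\phi\bar A\Big]<1 .
\end{equation}

The difficulty is that the control at time $t$ depends on the aggregate at time $t$, which is itself an average of controls. The best response thus gains no regularity in time. The proofs in~\cite{aurell,skir,source} deal with this in two layers. They freeze the value functions and state distributions, solve for the aggregate by Banach's theorem, prove that this solution is stable in the frozen data, and then apply Schauder's theorem to those data. An inner fixed point also appears in recent work in discrete time~\cite{amini}. For mean field games of controls it is studied in its own right in~\cite{li}.

We remove the inner layer. The best response does not have to gain regularity, as long as it preserves some. If an agent faces an aggregate with Lipschitz constant $L$ in time, her own contribution to the aggregates has Lipschitz constant at most $\kappa L+C'$, where $\kappa=T\bar\beta\bar\phi\bar A$ and $C'$ does not depend on $L$. When $\kappa<1$, a set of Lipschitz paths is therefore invariant, and Schauder's theorem applies directly. There is no implicitly defined aggregate to construct and no stability estimate to prove for it. Since \eqref{eq:old} implies $\kappa<1$, this recovers the theorem of~\cite{source}. We make the constraint on controls assumed there explicit in the equations; Remark~\ref{rem:constraint} explains why this is necessary.

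The ingredients have precedents. For quasi-stationary mean field games of controls, Camilli and Marchi use a smallness condition to preserve a H\"older constant in time, while keeping the inner fixed point~\cite[Theorem 3.3]{camilli}. Under a different stability hypothesis they work with a single map~\cite[Theorem 4.3]{camilli}. Compactness of the graphon operator is combined with Schauder's theorem for static games in~\cite{static}. The verification argument that we include is standard~\cite{aurell}, \cite[Section 7.2]{book}. Our contribution is to combine these devices so that the existence theorem follows from one estimate on a single agent.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:theory} contains the proof. Section~\ref{sec:multi} treats two principals, and Section~\ref{sec:conclusion} concludes. The example without the control constraint is in the Appendix.

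\section{Single-Principal Model}
\label{sec:model}
The model is that of~\cite{source}. The principal's policy $\lambda=(\phi_t,\psi_t)_{t\in[0,T]}$ is fixed throughout, so her own cost plays no role.

\textbf{States and transitions. }
The state space is $E=\{\rmS,\rmK,\rmI,\rmR\}$. An agent is uninformed ($\rmS$), spreads the preferred news ($\rmK$), spreads the non-preferred news ($\rmI$), or is uninterested ($\rmR$). If her communication level is $a$ and she faces the aggregate $z=(z_\rmK,z_\rmI)$, her rate matrix, with the states in this order, is
\[
Q_t(a,z)=
\begin{pmatrix}
\cdots & \beta_\rmS a z_\rmK+\psi_t & \beta_\rmS a z_\rmI & 0\\
0 & \cdots & \beta_\rmK a z_\rmI & \mu_\rmK\\
0 & \beta_\rmI a z_\rmK+\psi_t & \cdots & \mu_\rmI\\
\eta & 0 & 0 & \cdots
\end{pmatrix}.
\]
The diagonal makes each row sum to zero, and the entries are denoted $q_t(e,e',a,z)$. The constants satisfy $\beta_\rmS,\beta_\rmK,\beta_\rmI\in[0,\bar\beta]$, $\mu_\rmK,\mu_\rmI>0$ and $\eta\ge0$.

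\textbf{Game setup. }
Agents are indexed by $x\in I=[0,1]$ and connected by a Borel measurable graphon $w:I\times I\to[0,1]$. The initial distribution $p_0^x$ lies in the set $\Delta$ of probability vectors on $E$ and is measurable in $x$. A control is a measurable feedback $\sigma:[0,T]\times E\to A\subset\RR$. An agent with state process $X$ minimizes $\mathbb{E}\int_0^T f(t,X_t,\sigma(t,X_t))\,dt$, where
\[
f(t,e,a)=\tfrac12(1-a)^2-\phi_t\,a\,\mathbf{1}_{\{e=\rmK\}} .
\]
If each agent $y$ uses the control $\theta^y$ and has state distribution $p^y$, then agent $x$ faces the aggregate
\begin{equation}
\label{eq:Z}
Z^x_{t,e}=\int_I w(x,y)\,\theta^y(t,e)\,p^y(t,e)\,dy,\quad e\in\{\rmK,\rmI\}.
\end{equation}

\begin{define}
A profile $(\theta^x)_{x\in I}$ is a \textit{graphon game Nash equilibrium} (GGNE) if, for every $x$, the control $\theta^x$ minimizes the cost of agent $x$ when the aggregate $Z^x$ in~\eqref{eq:Z} is held fixed.
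\end{define}

\section{Main Theoretical Results}
\label{sec:theory}
We work under the hypotheses of~\cite[Assumption 1]{source}.

\begin{assumption}
\label{assu}
(i) The control set is $A=[0,\bar A]$ with $\bar A>0$. (ii) The policy $\lambda:[0,T]\to\RR_+^2$ is Lipschitz, and $\phi_t\le\bar\phi$ for all $t$.
\end{assumption}

For $v\in\RR^E$, the Hamiltonian is
\[
H(t,e,z,v,a)=\sum_{e'\in E}q_t(e,e',a,z)\,v_{e'}+f(t,e,a).
\]
Up to terms that do not involve $a$, it equals $\frac12a^2-a\,\xi_e(t,z,v)$, where
\begin{equation}
\label{eq:xi}
\begin{aligned}
\xi_\rmS&=1+\beta_\rmS z_\rmK(v_\rmS-v_\rmK)+\beta_\rmS z_\rmI(v_\rmS-v_\rmI),\\
\xi_\rmK&=1+\phi_t+\beta_\rmK z_\rmI(v_\rmK-v_\rmI),\\
\xi_\rmI&=1+\beta_\rmI z_\rmK(v_\rmI-v_\rmK),\qquad \xi_\rmR=1 .
\end{aligned}
\end{equation}
Its unique minimizer over $A$ is $\Pi(\xi_e)$, where $\Pi(r)=(r\vee0)\wedge\bar A$ is $1$-Lipschitz. The equations of one agent with aggregate path $z$ and initial distribution $\pi$ are
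\begin{align}
\theta(t,e)&=\Pi\big(\xi_e(t,z_t,u(t))\big),\label{eq:theta}\\
\dot u(t,e)&=-H\big(t,e,z_t,u(t),\theta(t,e)\big),\label{eq:hjb}\\
\dot p(t,e)&=\sum_{e'\in E}p(t,e')\,q_t\big(e',e,\theta(t,e'),z_t\big),\label{eq:kfp}
\end{align}
with $u(T)=0$ and $p(0)=\pi$. The \textit{FBODE system} asks that $(\theta^x,u^x,p^x)$ satisfy \eqref{eq:theta}--\eqref{eq:kfp} with $(z,\pi)=(Z^x,p_0^x)$ for every $x\in I$, where $Z$ is given by~\eqref{eq:Z}. Solutions are required to be measurable in $x$ and continuous in $t$.

\begin{theorem}[GGNE characterization]
\label{thm:char}
Let Assumption~\ref{assu} hold. For each $z\in C([0,T];A^2)$, equations \eqref{eq:theta}--\eqref{eq:hjb} with $u(T)=0$ have a unique solution. The function $u$ is the value function of an agent facing $z$, and $\theta$ is optimal. In particular, every solution of the FBODE system gives a GGNE.
\end{theorem}

\begin{proof}
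The equations say that $\dot u(t,e)=-\min_{a\in A}H(t,e,z_t,u(t),a)$. The rates are bounded, so the right-hand side is globally Lipschitz in $u$. It is also continuous in $t$, and hence there is a unique $C^1$ solution.

For a control $\sigma$, let $Q^\sigma_s$ be the generator, $P^\sigma(t,s)$ the transition matrices and $f^\sigma_s$ the vector of running costs. For a.e.\ $s\ge t$ we have, componentwise,
\begin{align*}
\partial_s\big[P^\sigma(t,s)u(s)\big]&=P^\sigma(t,s)\big[\dot u(s)+Q^\sigma_su(s)\big]\\
&\ge-P^\sigma(t,s)f^\sigma_s ,
\end{align*}
with equality for $\sigma=\theta$. Integrating gives $u(t)\le\int_t^TP^\sigma(t,s)f^\sigma_s\,ds$, again with equality for $\sigma=\theta$. The integral is the expected cost of $\sigma$ from time $t$ on.
\end{proof}

For existence we use Schauder's theorem in the following form~\cite[Corollary 11.2]{gt}: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact.

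\begin{theorem}[FBODE existence]
\label{thm:exist}
Let Assumption~\ref{assu} hold and suppose that
\begin{equation}
\label{eq:new}
\kappa:=T\bar\beta\bar\phi\bar A<1,
\end{equation}
as is the case under~\eqref{eq:old}. Then the FBODE system has a bounded solution, with $p^x(t)\in\Delta$ for all $x$ and $t$. Consequently a GGNE exists.
\end{theorem}

\begin{proof}
We write $\Lip$ for the Lipschitz constant in time, taking the maximum over components for a vector.

\textbf{Step 1: one agent. }
Given $z\in C([0,T];A^2)$ and $\pi\in\Delta$, take $u$ and $\theta$ from Theorem~\ref{thm:char}. The linear equation~\eqref{eq:kfp} then gives the state distribution $p(t)\in\Delta$. The agent's contribution to the aggregates is
\[
\cG(z,\pi):=\big(\theta(\cdot,e)\,p(\cdot,e)\big)_{e\in\{\rmK,\rmI\}}\in C([0,T];A^2).
\]

Let $c=\min_{a\in A}\frac12(1-a)^2$. The running cost is always at least $c-\bar\phi\bar A$, and it is at most $c$ under the constant control $1\wedge\bar A$. Since $u$ is the value function, $u(t,e)$ lies between $(T-t)(c-\bar\phi\bar A)$ and $(T-t)c$. Therefore
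\begin{equation}
\label{eq:osc}
\bar\beta\,|u(t,e)-u(t,e')|\le\kappa\quad\text{for all }t,e,e'.
\end{equation}
Moreover $z,\theta,u,p$ stay in a fixed bounded set, on which the right-hand sides of \eqref{eq:theta}--\eqref{eq:kfp} are bounded and Lipschitz. It follows that $\Lip u$ and $\Lip p$ are at most a constant $C$ independent of $(z,\pi)$. It also follows, by Gr\"onwall's inequality applied first to $u$ and then to $p$, that $\cG$ is continuous for the uniform norm.

Now let $z$ be Lipschitz. For $e\in\{\rmK,\rmI\}$, the product rule in~\eqref{eq:xi} and the bound~\eqref{eq:osc} give
\[
\Lip\theta(\cdot,e)\le\kappa\Lip z+2\bar\beta\bar AC+\Lip\phi .
\]
Since $0\le p\le1$ and $0\le\theta\le\bar A$, we obtain
\[
\Lip\cG(z,\pi)\le\kappa\Lip z+C',
\]
with $C'=(2\bar\beta+1)\bar AC+\Lip\phi$. Hence $\cG$ maps $\cB\times\Delta$ into $\cB$, where
\[
\cB:=\big\{z\in C([0,T];A^2):\ \Lip z\le C'/(1-\kappa)\big\}.
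\]

\textbf{Step 2: the population. }
The set $\cB$ is convex, and it is compact for the uniform norm by the Arzel\`a--Ascoli theorem. The uniform topology on $\cB$ therefore coincides with the coarser Hausdorff topologies of strong and weak $L^2$ convergence. Let
\[
\cM:=\big\{m\in L^2(I\times[0,T];\RR^2):\ m^y\in\cB\text{ for a.e. }y\big\}.
\]
This is a nonempty, bounded, closed and convex subset of a Hilbert space, so it is weakly sequentially compact. For $m\in\cM$ and every $x\in I$, put
\[
Z^x[m]:=\int_Iw(x,y)\,m^y\,dy,\quad F(m)^x:=\cG\big(Z^x[m],p_0^x\big).
\]
As $0\le w\le1$, we have $Z^x[m]\in\cB$, and so $F(m)^x\in\cB$ by Step 1. Both are measurable in $x$, by Fubini's theorem and the continuity of $\cG$. Thus $F$ maps $\cM$ into itself.

Suppose that $m_n\to m$ weakly in $\cM$, and fix $x$. Testing against $w(x,y)h(t)$ with $h\in L^2([0,T];\RR^2)$ shows that $Z^x[m_n]\to Z^x[m]$ weakly. These paths lie in $\cB$, so the convergence is uniform, and $F(m_n)^x\to F(m)^x$ uniformly as well. By dominated convergence in $x$, $F(m_n)\to F(m)$ in norm. This shows both that $F$ is continuous and that $F(\cM)$ is compact.

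Schauder's theorem gives $m=F(m)$. For every $x$, let $Z^x=Z^x[m]$ and let $(\theta^x,u^x,p^x)$ be the solution in Step 1 with data $(Z^x,p_0^x)$. This family is bounded, is measurable in $x$ by continuous dependence on the data, and satisfies \eqref{eq:theta}--\eqref{eq:kfp}. The identity $Z^x=Z^x[F(m)]$ is~\eqref{eq:Z}.
\end{proof}

Since $u^x$ and $p^x$ are Lipschitz in $t$ uniformly in $x$, both $u$ and $p$ belong to the space $C([0,T];L^2(I\times E))$ used in~\cite{source}.

\begin{remark}[The control constraint]
\label{rem:constraint}
In~\cite{source} the feedback is displayed as $\theta=\xi$, without $\Pi$, and controls are assumed to lie in $[0,\bar A]$. The existence proof there relies on this assumption, as it keeps the aggregates bounded by $\bar A$ and $p$ in $\Delta$. Equation~\eqref{eq:theta} builds the constraint in. Whenever $\xi$ takes values in $A$ along our solution, that solution satisfies the equations exactly as they are displayed in~\cite{source}. This is automatic if
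\[
\kappa\bar A\le\min\{1,\ \bar A-1-\bar\phi\},
\]
because $Z^x_{t,\rmK}+Z^x_{t,\rmI}\le\bar A$ and~\eqref{eq:osc} give $1-\kappa\bar A\le\xi_e\le1+\bar\phi+\kappa\bar A$. If instead one sets $\theta=\xi$ and allows it to leave $A$, then existence under~\eqref{eq:old} is false. Proposition~\ref{prop:example} in the Appendix gives a counterexample for every $\bar A>0$.
\end{remark}

\section{Multi-Principal Model}
\label{sec:multi}
In the duo-principal model of~\cite[Section IV]{source}, principal $\cK$ acts as above with a policy $(\phi_\cK,\psi_\cK)$. A second principal $\cI$ adds $\psi_{\cI,t}$ to the rates of the transitions $\rmS\to\rmI$ and $\rmK\to\rmI$, and subtracts $\phi_{\cI,t}\,a\,\mathbf{1}_{\{e=\rmI\}}$ from the running cost. The FBODE system is defined as before with these rates and costs. In~\eqref{eq:xi}, $\phi_t$ becomes $\phi_{\cK,t}$ and $\xi_\rmI$ gains the term $\phi_{\cI,t}$.

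\begin{theorem}[Two principals]
Let $A=[0,\bar A]$, and fix two policies that satisfy Assumption~\ref{assu}(ii) with a common bound $\bar\phi$. If \eqref{eq:new} holds, then the duo-principal FBODE system has a bounded solution, and this solution gives a GGNE.
\end{theorem}

\begin{proof}
The off-diagonal rates are still nonnegative and bounded, so the proof of Theorem~\ref{thm:char} is unchanged. At most one reward is paid in any state. Hence $f$ still lies between $\frac12(1-a)^2-\bar\phi\bar A$ and $\frac12(1-a)^2$, and \eqref{eq:osc} holds. The proof of Theorem~\ref{thm:exist} now applies with $\Lip\phi$ replaced by $\Lip\phi_\cK\vee\Lip\phi_\cI$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}
For controls in $[0,\bar A]$, fixed nonnegative Lipschitz policies and $T\bar\beta\bar\phi\bar A<1$, the agents' equilibrium is obtained from one application of Schauder's theorem. The short horizon is used only to preserve a Lipschitz bound in time, and averaging against the graphon supplies compactness across agents. We have not addressed uniqueness, arbitrary horizons, or the existence of optimal policies for the principals. These are natural next questions.

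\section*{Appendix}
\subsection{The System Without the Control Constraint}
The following example supports Remark~\ref{rem:constraint}. It is not used in the proofs above.

\begin{proposition}
\label{prop:example}
For every $\bar A>0$ there are data satisfying Assumption~\ref{assu}(ii) and~\eqref{eq:old} for which the FBODE system, with $\Pi$ replaced by the identity, has no bounded solution.
\end{proposition}

\begin{proof}
Take $T=2$, $w\equiv1$, $\mu_\rmK=\mu_\rmI=1$, $\beta_\rmK=\beta_\rmI=\eta=0$ and $\psi\equiv0$, and let every agent start in $\rmK$. For $N\ge2$, put
\[
\beta_\rmS=\bar\beta=\frac{4\pi}{N^2},\quad \phi_t=N\exp(t)-1,\quad\bar\phi=N\exp(2),
\]
where $\pi$ now denotes the usual constant. The left-hand side of~\eqref{eq:old} is $O(1/N)$, so \eqref{eq:old} holds for large $N$.

Suppose that a bounded solution exists. Then $\theta(t,\rmK)=N\exp(t)$ and $\theta(t,\rmI)=\theta(t,\rmR)=1$ for every agent, so $Z$ and $\theta(\cdot,\rmS)$ are bounded. The equation for $p(\cdot,\rmS)$ is linear and homogeneous with zero initial value, which gives $p(t,\rmS)=0$. It follows that $p(t,\rmI)=0$ and $p(t,\rmK)=\exp(-t)$. Thus $Z_{t,\rmK}=N$ and $Z_{t,\rmI}=0$.

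Next, $u(t,\rmR)=0$, and so
\[
\dot u(t,\rmK)=u(t,\rmK)+\tfrac12\big(N^2\exp(2t)-1\big),\quad u(2,\rmK)=0.
\]
Solving this linear equation and differentiating, we find
\[
\dot u(t,\rmK)=N^2\exp(t)\big(\exp(t)-\tfrac12\exp(2)\big)-\tfrac12\exp(t-2).
\]
This is at most $-N^2/2$ on $[0,1]$, since $\exp(1)-\frac12\exp(2)<-\frac12$.

Let $h=\beta_\rmS\big(u(\cdot,\rmS)-u(\cdot,\rmK)\big)$. Then $\theta(\cdot,\rmS)=1+Nh$, and \eqref{eq:hjb} reads
\[
\dot u(\cdot,\rmS)=Nh+\tfrac12N^2h^2\ge\tfrac14N^2h^2-1 .
\]
Using $N\ge2$, we obtain on $[0,1]$
\[
\dot h\ge\beta_\rmS\big(\tfrac14N^2h^2-1+\tfrac12N^2\big)\ge\pi(1+h^2).
\]
Hence $\arctan h(1)-\arctan h(0)\ge\pi$, which is impossible.
\end{proof}

\end{document}
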